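# A Short Proof of Asymptotic Normality for Unconditional Quantile Regression on Streaming Datasets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jiang and Yu (2024) proposed a renewable estimator of the unconditional quantile partial effect and derived its normal limit with no restriction on the number of batches. We give a short, self-contained proof for iid data, under their regularity conditions, with a growing first batch and later batches of at most comparable size. One telescoping lemma treats the quantile, the logistic coefficient and the average derivative. A martingale argument treats the density. Only second moments are used. The printed theorem needs two qualifications, and we show that it fails without either. Centering at the true effect requires an undersmoothed density bandwidth. In addition, the response density must be bounded or the kernel must decay faster than $|u|^{-3}$, as the logistic kernel does.

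**Keywords:** Hájek–Rényi inequality; Renewable estimation; Streaming datasets; Unconditional quantile regression.

## 1. Introduction

Unconditional quantile regression (Firpo, Fortin, and Lemieux 2009) measures how a marginal quantile of an outcome responds to a shift in the covariates. Its target, the unconditional quantile partial effect (UQPE), combines a quantile, a density, a logistic coefficient and an average derivative. When data arrive in batches and are then discarded, all four must be updated from stored summaries.

Luo and Song (2020) introduced renewable estimation for smooth estimating equations. Jiang and Yu (2022) extended it to quantile regression through the smoothing of Fernandes, Guerre, and Horta (2021). Recursive density estimation goes back to Wolverton and Wagner (1969); see also Kong and Xia (2019). Jiang and Yu (2024), henceforth JY, combined these ideas. Their main result, Theorem 4.3, is a central limit theorem for the renewable UQPE estimator.

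A proof has three obstacles to overcome. First, linearization errors must not build up over arbitrarily many batches. Second, each batch is summarized at an estimate that depends on that batch, and batches may be very small. Finally, the estimated quantile enters the logistic equation, so two recursions are coupled.

The closest arguments that we know are the following. Multiplying a Newton recursion by its accumulated derivative and summing is a classical device of recursive estimation; see Sharia (2007), and Bercu, Godichon, and Portier (2020) for logistic regression. Gao et al. (2026) and Weng, Guo, and Rao (2026) write the renewable score as a sum of tangent lines and bound the error uniformly over batches. They work in high dimensions, with sub-Gaussian covariates and lower bounds on every batch size. Ham, Yu, and Jacobson (2026) obtain related Bahadur representations. We borrow both the telescoping and the tangent-line view.

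Our contributions are as follows.

(i) We control each batch by the oscillation of a first derivative on a fixed, nonrandom ball. The resulting induction is pathwise, so it tolerates any dependence between an estimate and its batch. The coupling of the two recursions is then one more telescoping sum.

(ii) We choose error weights for which one maximal inequality yields both uniform control over the stream and the exact root-$n$ rate at its end. No exponential inequality, covering argument or union bound over batches is needed. Fixed and divergent numbers of batches are treated together.

(iii) We prove JY's Theorem 4.3 for iid data under their conditions C1–C5, with the bandwidth orders made explicit in Section 4 and with two qualifications. Centering at the UQPE requires undersmoothing, and a mild tail condition T must hold. The printed statement is false without either (Remark 4.4). Their limit theorems for the density and the logistic coefficient follow along the way, with the corrections noted in Remarks 4.2 and 4.3.

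JY outline a separate Taylor expansion with a quadratic remainder for each component, supported by three lemmas in a supplement. We have not seen that supplement and use nothing from it. Our comparison is with the outline in the article.

Section 2 illustrates the idea, and Section 3 recalls the model. Section 4 gives the estimators and results, and Section 5 concludes. The proofs are in Appendix A and a counterexample is in Appendix B.

## 2. Motivating Example

Let batch $D_j$ contribute a function $\Psi_j$, and let $n_j$ count the observations in the first $j$ batches. The *renewable recursion* starts at a root $\hat\theta_1$ of $\Psi_1$ and sets

$$
\hat\theta_j=\hat\theta_{j-1}-G_j^{-1}\Psi_j(\hat\theta_{j-1}),\qquad
G_j=\sum_{k<j}\Psi_k'(\hat\theta_k)+\Psi_j'(\hat\theta_{j-1}).\tag{2.1}
$$

If $G_j$ is singular, no step is taken. Any other function of the parameter is tracked by its *sum of tangents*

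$$
T_j[\Psi]=\sum_{k\le j}\{\Psi_k(\hat\theta_k)+\Psi_k'(\hat\theta_k)(\hat\theta_j-\hat\theta_k)\},\qquad T_0[\Psi]=0.\tag{2.2}
$$

For the mean, $\Psi_j(t)=\sum_{i\in D_j}(t-Y_i)$. Then (2.1) reads $n_j\hat\theta_j=n_{j-1}\hat\theta_{j-1}+\sum_{i\in D_j}Y_i$, which telescopes to the sample mean. For nonlinear $\Psi_j$, each step leaves a defect no larger than the current error times the oscillation of $\Psi_j'$. These defects add rather than multiply, so it suffices for the oscillations to be small on average.

## 3. Standard Unconditional Quantile Regression

Let $X\in\mathbb R^p$ with $p$ fixed. Let $Y$ have density $f$, distribution function $F$ and $\tau$th quantile $q$, where $0<\tau<1$. Put $f_0=f(q)$ and $\Lambda(r)=1/(1+e^{-r})$. Throughout, as in JY, the model is

$$
P(Y>q\mid X)=\Lambda(X^\top\beta).\tag{3.1}
$$

The target is

$$
\mathrm{UQPE}_\tau=\delta/f_0,\qquad \delta=\beta\,E\Lambda'(X^\top\beta).
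$$

With all data in memory, one plugs in the sample quantile, a kernel density estimate and a logistic fit. We shall use the centered variables

$$
\xi=I(Y>q)-(1-\tau),\qquad \varepsilon=I(Y>q)-\Lambda(X^\top\beta).
$$

## 4. Streaming Datasets Analysis

The observations $(X_i,Y_i)$, numbered in order of arrival, are iid. They form batches $D_1,\dots,D_b$ of nonrandom sizes $N_1,\dots,N_b$. Write $n_j=N_1+\dots+N_j$ and $n=n_b$. All limits are taken as

$$
N_1\to\infty,\qquad \max_{j\le b}N_j=O(N_1),\qquad b\ge1\text{ arbitrary}.\tag{4.1}
$$

**Order symbols involving $j$ are uniform over $j\le b$.** For example, $Z_j=o_p(a_j)$ means $\max_j\|Z_j\|/a_j\to0$ in probability.

There are three nonrandom bandwidths: $h_{q,j}$ for the quantile, $h_j$ for the logistic step, and $h_{f,j}$ for the density. For some constants $\gamma<1/2$ and $0<c_1<1/4$, we assume

$$
n_j^{-\gamma}\ll h_{q,j}\ll n_j^{-1/4},\qquad n_j^{-\gamma}\ll h_j\ll n_j^{-1/4},\qquad h_{f,j}\asymp n_j^{-c_1},\tag{4.2}
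$$

where $a_j\ll a_j'$ means $a_j=o(a_j')$. Conditions (4.1) and (4.2) are in force for the rest of the paper.

**Remark 4.1.** JY write bandwidth orders with $O(\cdot)$. We read these as exact orders, since an upper bound alone would allow arbitrarily small bandwidths. Their range $h_j\asymp n_j^{-c_2}$, $1/4<c_2<1/3$, satisfies (4.2) with $\gamma=1/3$. Their theorems leave $h_{q,j}$ unspecified, and their working choice $n_j^{-1/4}/\log n_j$ also satisfies (4.2).

Errors are measured by the weights

$$
\rho_j=n_j^{-1/2}\min\{\log n_j,\ (n/n_j)^{1/4}\},\qquad\text{so that }\rho_b=n^{-1/2}.
$$

### 4.1. Estimating the Quantile

For a kernel $K$, put $K_h(u)=K(u/h)/h$ and $\tilde K(u)=\int_{-\infty}^uK$. The estimator $\hat q_j$ is the recursion (2.1) for

$$
Q_j(t)=\sum_{i\in D_j}\big[\tilde K\{(t-Y_i)/h_{q,j}\}-\tau\big].
$$

This is JY's equation (4.5). Their first two conditions are as follows.

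**C1.** The density $f$ is positive and twice differentiable. Near $q$, $f''$ is bounded and continuous.

**C2.** The kernel $K$ is even, integrable and twice differentiable, with $K'$ and $K''$ bounded. Also $\int K=1$, $\int u^2|K|<\infty$ and $\mu_K=\int u^2K\ne0$.

**Proposition 4.1.** *Under C1 and C2, for any choice of the initial root,*

$$
\hat q_j-q=\frac1{n_jf_0}\sum_{i\le n_j}\xi_i+o_p(\rho_j)=O_p(\rho_j),\qquad
\hat q_j-\hat q_{j-1}=O_p(N_j/n_j)\quad(j\ge2).
$$

### 4.2. Estimating the Density

Let $V_j(t)=\sum_{i\in D_j}K_{h_{f,j}}(Y_i-t)$. JY's estimator (4.6) is $\hat f=T_b[V]/n$, with tangents taken along $(\hat q_j)$. Define

$$
\nu_K=\int K^2,\qquad \bar h=\frac{n}{\sum_jN_j/h_{f,j}},\qquad \bar f=\frac1n\sum_jN_j\,EK_{h_{f,j}}(Y-q).
$$

We add one condition.

**T.** Either $f$ is bounded, or $|u|^3K(u)\to0$ as $|u|\to\infty$.

**Theorem 4.1.** *Under C1, C2 and T,*

$$
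\sqrt{n\bar h}\,(\hat f-\bar f)\xrightarrow{L}N(0,f_0\nu_K),\qquad
\bar f=f_0+\{\tfrac12\mu_Kf''(q)+o(1)\}\sum_j\frac{N_j}{n}h_{f,j}^2 .
$$

*In the centering, the $o(1)$ term may be dropped if $c_1\ge1/5$, and $\bar f$ may be replaced by $f_0$ if $c_1>1/5$.*

**Remark 4.2.** Condition T holds for the logistic kernel used by JY and for all Gaussian or compactly supported kernels. It is also automatic if the bound on $f''$ in C1 is read as global. JY drop the $o(1)$ term for every $c_1$, which is not possible in general. For example, take $f$ and $K$ standard normal, $q=0$, $b=1$ and $h=n^{-c_1}$. Then $\bar f=f_0(1+h^2)^{-1/2}$, and the $h^4$ term exceeds the standard error when $c_1<1/9$.

### 4.3. Estimating the Logistic Coefficient

For a smoothed indicator $H$, put

$$
L_j(v)=\sum_{i\in D_j}X_i\Lambda(X_i^\top v),\qquad
R_j(t)=-\sum_{i\in D_j}X_iH\{(Y_i-t)/h_j\}.
$$

Taking tangents along $(\hat q_j)$, we have

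$$
T_j[R]-T_{j-1}[R]=R_j(\hat q_j)+\sum_{k<j}R_k'(\hat q_k)(\hat q_j-\hat q_{j-1}).
$$

Hence JY's estimator $\hat\beta_j$, defined by their (4.7) and (4.12), is the recursion (2.1) for

$$
\Psi_j(v)=L_j(v)+T_j[R]-T_{j-1}[R].\tag{4.3}
$$

Their remaining conditions are as follows.

**C3.** Near $q$, the conditional density $f_{Y|X}(\cdot\mid x)$ is Lipschitz and bounded away from zero. The neighborhood and the constants are understood not to depend on $x$.

**C4.** The matrix $\Sigma_X=E\{XX^\top\Lambda'(X^\top\beta)\}$ exists and is positive definite.

**C5.** The function $H$ has a bounded second derivative, equals $0$ below $-1$ and $1$ above $1$, and satisfies $\int uH'(u)\,du=0$.

The other integral conditions in JY's C5 follow from these. Put $m=E(X\mid Y=q)=E\{Xf_{Y|X}(q\mid X)\}/f_0$.

**Theorem 4.2.** *Under C1–C5,*

$$
\hat\beta_j-\beta=\Sigma_X^{-1}\frac1{n_j}\sum_{i\le n_j}(X_i\varepsilon_i-m\xi_i)+o_p(\rho_j)=O_p(\rho_j).
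$$

*In particular, $\sqrt n(\hat\beta_b-\beta)\xrightarrow{L}N(0,\Sigma_X^{-1}\Omega\Sigma_X^{-1})$, where*

$$
\Omega=E(\varepsilon^2XX^\top)+\tau(1-\tau)mm^\top-E(\varepsilon^2X)m^\top-mE(\varepsilon^2X)^\top .
$$

**Remark 4.3.** The matrix $\Omega$ is JY's $\Sigma_{X\beta}$, with their $\psi_\beta$ read as the scalar residual and the cross term symmetrized. The lower bound in C3 is used only to obtain $E\|X\|^2<\infty$, and can be replaced by that assumption.

### 4.4. Estimating the UQPE

Let $A_j(v)=\sum_{i\in D_j}\Lambda'(X_i^\top v)$, with tangents taken along $(\hat\beta_j)$. JY's estimator (4.13) is

$$
\widehat{\mathrm{UQPE}}_\tau=\hat\delta/\hat f,\qquad \hat\delta=\hat\beta_b\,T_b[A]/n .
$$

**Theorem 4.3.** *Assume (3.1), (4.1), (4.2), C1–C5 and T, and put $\Sigma=\nu_Kf_0^{-3}\delta\delta^\top$. Then*

$$
\sqrt{n\bar h}\,\big(\widehat{\mathrm{UQPE}}_\tau-\delta/\bar f\big)\xrightarrow{L}N(0,\Sigma).
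$$

*If $1/5<c_1<1/4$, then*

$$
\sqrt{n\bar h}\,\big(\widehat{\mathrm{UQPE}}_\tau-\mathrm{UQPE}_\tau\big)\xrightarrow{L}N(0,\Sigma).\tag{4.4}
$$

**Remark 4.4.** Display (4.4) is JY's (4.14). Their covariance has a second term, the limit of $\bar h$ times a fixed matrix, which is zero.

Neither qualification can be dropped. If $c_1\le1/5$ and $f''(q)\delta\ne0$, Theorem 4.1 gives $\sqrt{n\bar h}\,\|\delta/\bar f-\delta/f_0\|\asymp n^{(1-5c_1)/2}$, so (4.4) fails. Appendix B shows that (4.4) can also fail for any $1/5<c_1<1/4$ when C1–C5 hold and T does not.

## 5. Discussion

All of JY's estimators are built from the two operations (2.1) and (2.2). Lemma A.1 below shows that both are asymptotically linear when the batch derivatives are nearly constant on average. It assumes no independence, so it may be useful for other multistage renewable procedures. Its application here relies on iid data, a fixed dimension and a growing first batch. We do not study JY's variance estimator.

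## Appendix A. Proofs

Constants $C$ and $c$ are positive and do not depend on $j$, $b$ or $N_1$. We take $N_1\ge8$, and abbreviate "with probability tending to one" to w.p.a.1.

### A.1. Weights

Comparison with an integral gives, for $s>-1$,

$$
\sum_{k\le j}N_kn_k^{s}\ \text{ lies between }\ n_j^{1+s}\ \text{ and }\ n_j^{1+s}/(1+s).\tag{A.1}
$$

The sequence $\rho_j$ is decreasing, $n_j^{3/4}\rho_j$ is nondecreasing, and $n_j\le Cn_{j-1}$. With $\rho_0=\rho_1$, it follows that

$$
n_j^{-1/2}\le\rho_j\le\rho_{j-1}\le C\rho_j,\qquad \sum_{k\le j}N_k\rho_k\le4n_j\rho_j .\tag{A.2}
$$

We use the inequality of Hájek and Rényi (1955). For independent centered real variables $Z_j$, constants $0<w_1\le\dots\le w_b$ and $x>0$,

$$
P\Big(\max_j|Z_1+\dots+Z_j|/w_j\ge x\Big)\le x^{-2}\sum_jEZ_j^2/w_j^2 .
$$

Integral comparison gives $\sum_jN_jn_j^{-3/2}\le3N_1^{-1/2}$ and

$$
\sum_j\frac{N_j}{(n_j\rho_j)^2}\le\sum_j\frac{N_j}{n_j\log^2n_j}+n^{-1/2}\sum_jN_jn_j^{-1/2}\le C.
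$$

Take $w_j=n_j\rho_j$ or $w_j=n_j$ and argue coordinatewise. For independent centered $Z_j$, we obtain

$$
\sum_{k\le j}Z_k=
\begin{cases}
O_p(n_j\rho_j)&\text{if }E\|Z_j\|^2=O(N_j),\\
o_p(n_j\rho_j)&\text{if }E\|Z_j\|^2=o(N_j),\\
o_p(n_j)&\text{if }E\|Z_j\|^2=O(N_jn_j^{1/2}).
\end{cases}\tag{A.3}
$$

### A.2. The Telescoping Lemma

Let $\Psi_j$ be random, continuously differentiable maps. Let $B_j$ be the closed ball of radius $n_j^{-\gamma}$ about $\theta$, and put $\omega_j=\sup_{s,t\in B_j}\|\Psi_j'(s)-\Psi_j'(t)\|$. We say that $(\Psi_j)$ has *slope $J$ at $\theta$* if

$$
\epsilon:=\max_j\frac1{n_j}\Big\{\Big\|\sum_{k\le j}\Psi_k'(\theta)-n_jJ\Big\|+\sum_{k\le j}\omega_k\Big\}=o_p(1).
$$

**Lemma A.1.** *Let $(\Psi_j)$ have slope $J$ at $\theta$, and put $S_j=\sum_{k\le j}\Psi_k(\theta)$.*

*(a) If $\hat\theta_j-\theta=O_p(\rho_j)$, then $T_j[\Psi]=S_j+n_jJ(\hat\theta_j-\theta)+o_p(n_j\rho_j)$.*

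*(b) Suppose that $J$ is invertible and $S_j=O_p(n_j\rho_j)$. Let $\hat\theta_j$ follow (2.1), where $\Psi_1(\hat\theta_1)=0$ w.p.a.1 and $\hat\theta_1-\theta=O_p(\rho_1)$. Then $G_j=n_jJ+o_p(n_j)$ and*

$$
\hat\theta_j-\theta=-(n_jJ)^{-1}S_j+o_p(\rho_j).
$$

*Proof.* Translate so that $\theta=0$, and write $x_j=\hat\theta_j$. The partial sums of $\omega_k$ are at most those of $\epsilon N_k$, and $\rho_k$ decreases. Summation by parts and (A.2) therefore give

$$
\sum_{k\le j}\omega_k\rho_k\le4\epsilon n_j\rho_j .\tag{A.4}
$$

For $x\in B_k$, the mean value inequality gives

$$
\|\Psi_k(x)-\Psi_k'(x)x-\Psi_k(0)\|\le\omega_k\|x\|.\tag{A.5}
$$

Since $\gamma<1/2$, any $M=O_p(1)$ satisfies $M\rho_{k-1}\le n_k^{-\gamma}$ for all $k$, w.p.a.1. In each part we work on this event.

(a) Let $M=\max_k\|x_k\|/\rho_k$. By (A.5), the $k$th term of $T_j[\Psi]$ is within $2M\omega_k\rho_k$ of $\Psi_k(0)+\Psi_k'(0)x_j$. Sum over $k\le j$ and use (A.4).

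(b) Let $\lambda$ be the least singular value of $J$, and put

$$
M=\frac{\|x_1\|}{\rho_1}+\frac2\lambda\max_j\frac{\|S_j\|}{n_j\rho_j}.
$$

Set $x_0=x_1$, so that $G_k(x_k-x_{k-1})=-\Psi_k(x_{k-1})$ also holds for $k=1$. We show by induction that $\|x_j\|\le M\rho_j$ for all $j$, provided $\epsilon$ is below a fixed constant.

Assume the bound for the indices $0,\dots,j-1$. For $k\le j$, the matrix $G_k$ involves only these iterates, so $\|G_k-n_kJ\|\le\epsilon n_k$ and $G_k$ is invertible. Adding the first $j$ steps gives

$$
G_jx_j=-\sum_{k\le j}\{\Psi_k(x_{k-1})-\Psi_k'(x_{k-1})x_{k-1}\}
+\sum_{k<j}\{\Psi_k'(x_k)-\Psi_k'(x_{k-1})\}x_k .
$$

By (A.5), (A.2) and (A.4),

$$
\|G_jx_j+S_j\|\le2M\sum_{k\le j}\omega_k\rho_{k-1}\le C\epsilon Mn_j\rho_j .\tag{A.6}
$$

Thus $(\lambda-\epsilon)\|x_j\|\le(\lambda/2+C\epsilon)M\rho_j$. This closes the induction once $(C+1)\epsilon\le\lambda/2$. Both conclusions now follow from (A.6) and $\|G_j-n_jJ\|\le\epsilon n_j$. ∎

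### A.3. The Four Slopes

**Lemma A.2.** *Under C1 and C2, $(Q_j)$ has slope $f_0$ at $q$, and*

$$
\sum_{k\le j}Q_k(q)=-\sum_{i\le n_j}\xi_i+o_p(n_j\rho_j).\tag{A.7}
$$

*Under C1–C5, $E\|X\|^2<\infty$ and $(R_j)$ has slope $f_0m$ at $q$. The families $(L_j)$ and $(A_j)$ have slopes $\Sigma_X$ and $E\{\Lambda''(X^\top\beta)X^\top\}$ at $\beta$. Moreover,*

$$
\sum_{k\le j}\{L_k(\beta)+R_k(q)\}=-\sum_{i\le n_j}X_i\varepsilon_i+o_p(n_j\rho_j).\tag{A.8}
$$

*Proof. The logistic families.* By C3, $P(Y>q\mid X)$ lies in some interval $[c,1-c]$. By (3.1), $\Lambda'(X^\top\beta)$ is then bounded below, and C4 gives $E\|X\|^2<\infty$.

The summands of $L_j'$ and $A_j'$ are continuous in $v$ and bounded by $1+\|X\|^2$. Apply the strong law to their values at $\beta$ and to their oscillations on a fixed ball about $\beta$. The convergence is uniform in $j$ because $n_j\ge N_1$. The expected oscillation tends to zero with the radius, by dominated convergence. This gives both slopes.

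*The kernel families.* Let $(W,\kappa,h)$ be either $(1,K,h_{q,j})$ or $(X,H',h_j)$, and put $U=(Y-q)/h$. The summands of $Q_j'(t)$ or $R_j'(t)$ are $Wh^{-1}\kappa\{(Y-t)/h\}$. In both cases $\kappa$ is bounded and Lipschitz, with $\int\kappa=1$, $\int u\kappa=0$ and $\int u^2|\kappa|<\infty$.

Put $\bar\kappa(u)=\sup_{|s|\le1}|\kappa(u+s)|$. Both $\kappa^2$ and $|(\kappa^2)'|$ are at most $C|\kappa|$, so $\bar\kappa(u)^2\le C\int_{u-1}^{u+1}|\kappa|$. Hence $\int(1+u^2)\bar\kappa^2<\infty$, and

$$
\int\bar\kappa<\infty,\qquad u\bar\kappa(u)\to0\quad(|u|\to\infty),\tag{A.9}
$$

where the first claim uses the Cauchy–Schwarz inequality.

Let $\pi(y)$ be the conditional density of $Y$ given $W$. On some interval $|y-q|\le\eta$ it is Lipschitz uniformly in $W$. Being a density, it is also uniformly bounded there. We split each expectation into two ranges:

- On $|Y-q|\le\eta$, the conditional density of $U$ is $h\pi(q+hu)\le Ch$.
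- On $|Y-q|>\eta$, we have $h^{-1}\bar\kappa(U)=o(1)$ uniformly, by (A.9).

At $t=q$ a summand is $Wh^{-1}\kappa(U)$. Its oscillation on $B_j$ is at most $\|W\|h^{-1}\min\{2\bar\kappa(U),Cn_j^{-\gamma}/h\}$, and $n_j^{-\gamma}/h\to0$. By the split and dominated convergence, these two variables have means $E\{W\pi(q)\}+o(1)$ and $o(1)$. Their second moments are $O(1/h)=O(n_j^{1/2})$. The third case of (A.3) gives the slope $E\{W\pi(q)\}$, which is $f_0$ or $f_0m$.

*The smoothing errors.* Put $\Gamma(u)=\int_{-\infty}^u\kappa-I(u>0)$. Then $|\Gamma(u)|\le C\min(1,u^{-2})$, $\int|u\Gamma|<\infty$ and $\int\Gamma=-\int u\kappa=0$. The same split and the Lipschitz property of $\pi$ give

$$
E\{\Gamma(U)\mid W\}=h\int_{|hu|\le\eta}\Gamma(u)\,\pi(q+hu)\,du+O(h^2)=O(h^2),\qquad
E\{\Gamma(U)^2\mid W\}=O(h).
$$

The summands on the left of (A.7) and (A.8) are $-\xi-\Gamma(U)$ and $-X\varepsilon-X\Gamma(U)$, respectively. The means of the extra terms add up to $o(\sum_{k\le j}N_kn_k^{-1/2})=o(n_j\rho_j)$. Their centered sums are $o_p(n_j\rho_j)$ by the second case of (A.3). ∎

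### A.4. Proof of Proposition 4.1

The function $Q_1$ is continuous and has limits of opposite signs at $\pm\infty$, so it has a root. Let $\mathbb F$ be the empirical distribution function of the first batch, and put $h=h_{q,1}$. Every root satisfies

$$
\tau=\int K(u)\,\mathbb F(\hat q_1-hu)\,du=\int K(u)F(\hat q_1-hu)\,du+O_p(N_1^{-1/2}),
$$

by Kolmogorov's bound $\sup|\mathbb F-F|=O_p(N_1^{-1/2})$.

The difference $\int K(u)F(t-hu)\,du-F(t)$ is $o(1)$ uniformly in $t$, so $\hat q_1$ is consistent. For $t$ near $q$ the difference is $O(h^2)$, because $|F(t-hu)-F(t)+huf(t)|\le Ch^2u^2$ for all $u$. Since $f_0>0$, we get $\hat q_1-q=O_p(N_1^{-1/2})$.

Lemma A.1(b), with (A.7) and (A.3), now gives the expansion. It also gives $G_j=n_jf_0+o_p(n_j)$. As $|Q_j|\le CN_j$, the bound on the increments follows. ∎

### A.5. Proof of Theorem 4.1

Write $g_j=h_{f,j}$, $\mu_h(t)=EK_h(Y-t)$ and $Z_j(t)=V_j(t)-N_j\mu_{g_j}(t)$. By (A.1),

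$$
\bar h\asymp g_b\asymp n^{-c_1},\qquad \sum_j(N_j/n)g_j^2\asymp n^{-2c_1}.\tag{A.10}
$$

Condition C2 does not make $K''$ integrable, so we use cancellation here in place of Lemma A.1(a). Only Step 3 uses T.

*Step 1. We show that $T_b[Z]=\sum_jZ_j(q)+O_p(\sqrt n)$.*

For fixed $t$, the variables $Z_j'(t)$ and $Z_j''(t)$ are centered, with variances at most $CN_jg_j^{-4}$ and $CN_jg_j^{-6}$. Since $c_1<1/4$, we have $\rho_j\le Cg_j^2$. Put $\hat q_0=q$. By Proposition 4.1, $\hat q_j-\hat q_{j-1}$ is of stochastic order

$$
\min(\rho_j,N_j/n_j)\le(\rho_jN_j/n_j)^{1/2}\le N_j^{1/2}\rho_j^{3/2}\le CN_j^{1/2}g_j^3 .
$$

Fix a constant $M$ and put $d_j=MN_j^{1/2}g_j^3$. Let $t_j=\hat q_{j-1}$ if $|\hat q_{j-1}-q|\le M\rho_j$, and $t_j=q$ otherwise. Then $t_j$ depends only on the batches before $D_j$.

Consider the event that $|\hat q_j-t_j|\le d_j$ and $|\hat q_j-q|\le M\rho_j$ for all $j$. Its lower limiting probability tends to one as $M\to\infty$, so it suffices to work on it. Moving each point of tangency from $\hat q_j$ to $t_j$ gives

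$$
T_b[Z]-\sum_jZ_j(q)=\sum_j\int_{t_j}^{\hat q_j}Z_j''(t)(\hat q_b-t)\,dt
+\sum_j\int_q^{t_j}\{Z_j'(t)-Z_j'(t_j)\}\,dt+(\hat q_b-q)\sum_jZ_j'(t_j).
$$

We bound the three terms by conditioning on earlier batches. Here $C$ may depend on $M$.

- On the event, the first is at most $2M\sum_j\rho_j\int_{t_j-d_j}^{t_j+d_j}|Z_j''|$ in absolute value. This bound has mean at most $C\sum_jN_j\rho_j\le C\sqrt n$.
- The second is a sum of martingale differences, with variance at most $C\sum_jN_j\rho_j^2g_j^{-4}\le Cn$.
- In the third, the sum is again a martingale, with variance at most $C\sum_jN_jg_j^{-4}\le Cn^2$. It is multiplied by $\hat q_b-q=O_p(n^{-1/2})$.

All three terms are $O_p(\sqrt n)$.

*Step 2. The leading term is asymptotically normal.*

The split used in Lemma A.2 gives $\mu_h(q)\to f_0$ and $hEK_h(Y-q)^2\to f_0\nu_K$ as $h\to0$, as in Parzen (1962). So $\sum_jZ_j(q)$ has variance $\{f_0\nu_K+o(1)\}n/\bar h$. Its $n$ independent summands are bounded by $C/g_b=o(\sqrt{n/\bar h})$. Lindeberg's theorem yields

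$$
\sqrt{\bar h/n}\,\sum_jZ_j(q)\xrightarrow{L}N(0,f_0\nu_K).
$$

*Step 3. The mean.*

Uniformly for $t$ near $q$,

$$
\mu_h(t)=\int K(u)f(t+hu)\,du=f(t)+\tfrac12\mu_Kf''(t)h^2+o(h^2).\tag{A.11}
$$

To see this, subtract from $f(t+hu)$ its second-order Taylor polynomial at $t$, and fix a small $\eta>0$. The range $|hu|\le\eta$ contributes $o(h^2)$ by dominated convergence. On $|hu|>\eta$ the polynomial is at most $Ch^2u^2$ in absolute value, so it contributes $o(h^2)$. The same applies to $f(t+hu)$ if $f$ is bounded. Under the other alternative in T, its contribution is at most $h^{-1}\sup_{|u|>\eta/h}|K(u)|=o(h^2)$.

Next we use the interpolation argument of Landau (1913). Take $s=ah^{5/2}$ with $a>0$. From $|\mu_h''|\le Ch^{-3}$ and (A.11),

$$
|\mu_h'(t)|\le\frac{|\mu_h(t+s)-\mu_h(t)|}{s}+Csh^{-3}\le C+a^{-1}o(h^{-1/2})+Cah^{-1/2}.
$$

As $a$ is arbitrary, $\mu_h'=o(h^{-1/2})$ uniformly near $q$. By Proposition 4.1 and (A.2), the sum of tangents of the functions $N_j\mu_{g_j}$ therefore equals

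$$
n\bar f+o_p\Big(g_b^{-1/2}\sum_jN_j\rho_j\Big)=n\bar f+o_p\big(\sqrt{n/\bar h}\big).
$$

Adding this to $T_b[Z]$ gives $n\hat f$, and the normal limit follows from Steps 1 and 2. The claims about the centering follow from (A.11) and (A.10). ∎

### A.6. Proof of Theorem 4.2

The family (4.3) has the same derivatives as $(L_j)$, so it has slope $\Sigma_X$. Its partial sums telescope. By Lemma A.1(a) for $(R_j)$, (A.8) and Proposition 4.1,

$$
\sum_{k\le j}\Psi_k(\beta)=\sum_{k\le j}L_k(\beta)+T_j[R]
=-\sum_{i\le n_j}(X_i\varepsilon_i-m\xi_i)+o_p(n_j\rho_j).
$$

This is $O_p(n_j\rho_j)$ by (A.3).

It remains to locate $\hat\beta_1$. The map $\Psi_1$ is the gradient of a convex function, and $\Psi_1'=N_1\{\Sigma_X+o_p(1)\}$ uniformly on $B_1$. So, w.p.a.1, every $v$ with $\beta+v\in B_1$ satisfies

$$
v^\top\Psi_1(\beta+v)\ge cN_1\|v\|^2-\|v\|\,\|\Psi_1(\beta)\|.
$$

The right side is positive on the boundary of $B_1$, w.p.a.1. The convex function then has a strict minimum inside $B_1$, which is the unique root of $\Psi_1$. At that root the same inequality gives $\hat\beta_1-\beta=O_p(\rho_1)$.

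Lemma A.1(b) now gives the expansion. The central limit theorem gives the limit law, and $\operatorname{var}(X\varepsilon-m\xi)=\Omega$ because $E(\varepsilon\xi\mid X)=E(\varepsilon^2\mid X)$. ∎

### A.7. Proof of Theorem 4.3

By Theorem 4.2 and Lemma A.1(a) for $(A_j)$,

$$
\frac{T_b[A]}n=\frac1n\sum_{i\le n}\Lambda'(X_i^\top\beta)+O_p(n^{-1/2})=E\Lambda'(X^\top\beta)+O_p(n^{-1/2}).
$$

Hence $\hat\delta=\delta+O_p(n^{-1/2})$. By Theorem 4.1, both $\hat f$ and $\bar f$ converge to $f_0>0$. Therefore

$$
\sqrt{n\bar h}\Big(\frac{\hat\delta}{\hat f}-\frac{\delta}{\bar f}\Big)
=-\frac{\delta}{\hat f\bar f}\,\sqrt{n\bar h}\,(\hat f-\bar f)+O_p(\bar h^{1/2})
\xrightarrow{L}N(0,\nu_Kf_0^{-3}\delta\delta^\top).
$$

If $c_1>1/5$, then $\sqrt{n\bar h}\,(\bar f-f_0)=O(n^{(1-5c_1)/2})\to0$, which gives (4.4). ∎

## Appendix B. Condition T Cannot Be Omitted

Fix $1/5<c_1<1/4$ and put $a_k=2^{-c_1k}$. Let $\phi$ be the standard normal density. Let $\chi\ge0$ be smooth and even, equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$. Up to normalizing constants, define

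$$
K(u)\propto\phi(u)+\sum_{k\ge3}\sum_\pm a_k^{3/2}\chi\Big(\frac{u\pm k/a_k}{a_k^{3/4}}\Big),\qquad
f(y)\propto\phi(y)+\sum_{k\ge3}\sum_\pm\frac1{k^2a_k^2}\,\chi\Big(\frac{y\pm k}{a_k^2}\Big).
$$

Condition C1 holds. So does C2, since the bumps of $K$ have bounded overlap, their second derivatives are uniformly bounded, and $\sum_kk^2a_k^{1/4}<\infty$.

Let $X=\pm1$ with equal probabilities, $f_{Y|X}(y\mid x)=f(y)\{1+x\tanh(y)/2\}$ and $\tau=1/2$. Then $Y$ has density $f$ and $q=0$. Model (3.1) holds with $\beta>0$, and so do C3 and C4. Choose any $H$, $h_{q,1}$ and $h_1$ allowed by C5 and (4.2).

Take $b=1$, $n=2^k$ and $h=h_{f,1}=a_k$. By Proposition 4.1, $|\hat q_1|\le h^2$ w.p.a.1. For $|t|\le h^2$, the range $|y|<1$ contributes $f_0+O(h^2)$ to $\mu_h(t)$. The range $|y-k|\le h^2$ has probability at least $ck^{-2}$, and there $K_h(y-t)\ge ch^{1/2}$ for large $k$. All other contributions are nonnegative.

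Steps 1 and 2 of Section A.5 do not use T. They give

$$
\sqrt{nh}\,(\hat f-f_0)=\sqrt{nh}\,\{\mu_h(\hat q_1)-f_0\}+O_p(1)\ge\sqrt{nh}\,(ck^{-2}h^{1/2}-Ch^2)+O_p(1),
$$

which tends to infinity in probability. The bound $\hat\delta=\delta+O_p(n^{-1/2})$ does not use T either, and $\delta>0$. Hence the left side of (4.4) diverges.
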